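# Cuts over Time in Directed Graphs: An $n^\varepsilon$-Approximation for the Minimum-Budget Firefighter Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the MinBudget version of the Firefighter problem, an infection spreads through an $n$-node network, and we seek the least number of vaccinations per time-step that protects a given set of nodes. Anshelevich, Chakrabarty, Hate and Swamy gave an $O(\sqrt n)$ approximation on general directed graphs when the vaccine does not spread. For the same model we give a polynomial-time $O(n^\varepsilon)$ approximation for every fixed $\varepsilon>0$, and a $2^{O(\sqrt{\log n})}$ approximation in time $n^{O(\sqrt{\log n})}$. The algorithms round a Sherali–Adams relaxation of the infection times. We show that the natural path relaxation has a polynomial integrality gap. The same rounding gives a bicriteria algorithm for directed length-bounded cut, which loses a factor $2^{O(1/\varepsilon)}$ in cost and $O(N^\varepsilon)$ in distance on graphs of size $N$.

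We also consider a vaccine that spreads $r$ times more slowly than the infection. For every fixed integer $r\ge2$, MinBudget on directed graphs is then hard to approximate within $2^{\log^{1-\varepsilon}n}$, unless NP has quasi-polynomial time algorithms.

## 1 Introduction

When an outbreak is under way and vaccine arrives at a limited rate, a barrier against it has to be built while the infection moves. Early vaccinations may be useful only because they force the infection onto a detour, which leaves time to finish a larger barrier further away. This paper asks how well such plans can be computed when nothing is assumed about the network.

**Model and the Firefighter problem.** In Hartnell's Firefighter problem [11], an infection starts at a node $s$ and advances one arc per time-step. In each step we may vaccinate $B$ nodes. The MinBudget problem, also called Resource Minimization for Fire Containment, asks for the least $B$ that keeps a target set $T$ uninfected.

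Anshelevich et al. [3] viewed a solution as a *cut over time* and studied two models on directed graphs. If the vaccine spreads as fast as the infection, they showed that the best achievable ratio is $\Theta(\log n)$ unless P = NP. If it does not spread, they obtained an $O(\sqrt n)$ approximation from a path-covering LP, and showed that this LP has integrality gap $\Omega(\log n)$. They left intermediate speeds as an open problem.

*Example 1.* Consider a road of $M$ stages. Each stage can be crossed by a short narrow passage, or by a long detour that is too wide to block. The path LP can close a $2/M$ fraction of every passage. It then regards every route through $M/2$ passages as blocked, and takes credit for the delay of $M/2$ detours. A real strategy with the same resources closes two passages and gains two detours. A useful relaxation must therefore record how much delay a vaccination causes.

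**Our Results.** Our main result, in Section 3, concerns the non-spreading model on arbitrary directed graphs. For every integer $h\ge1$ we give a deterministic algorithm for MinBudget with running time $n^{O(h)}$ and ratio
$$2^{O(h)}\,n^{3/h}\log^4 n .$$
The best published ratio we know of for general graphs is the $O(\sqrt n)$ of [3]. Our guarantee cannot be obtained from the path LP, whose gap we show to be $\Omega(n^{1/6})$. The rounding theorem also applies to directed length-bounded cut.

In Section 4 we show that a slowly spreading vaccine makes MinBudget on directed graphs as hard to approximate as MinRep. Hence, unless NP has quasi-polynomial time algorithms, the ratio achievable in quasi-polynomial time is not monotone in the speed of the vaccine. It is worse at speed $1/r$, for every fixed integer $r\geq 2$, than at speed 0 or 1. Table 1 collects these bounds.

| | Non-spreading | Speed $1/r$, fixed integer $r\ge2$ | Spreading |
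|---|---|---|---|
| From [3] | $O(\sqrt n)$ | open | $\Theta(\log n)$ |
| This paper | $O(n^\varepsilon)$ in polynomial time; $2^{O(\sqrt{\log n})}$ in quasi-polynomial time | $2^{\log^{1-\varepsilon}n}$-hard | |

**Table 1.** MinBudget on general directed graphs. The new hardness result assumes $\mathrm{NP}\not\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$.

**Related Work.** Most progress on MinBudget has been for special graphs. On trees, Chalermsook and Chuzhoy [7] gave an $O(\log^*n)$ approximation, and Adjiashvili et al. [1] gave a constant factor. Blauth et al. [6] reached the factor 2, matching the hardness in [13]. Directed layered graphs admit a logarithmic approximation [3,7]. In both classes a vaccination can block the infection but cannot delay it, so the difficulty in Example 1 does not arise. For general graphs, Lee [15] ruled out constant factors under a variant of the Unique Games Conjecture. The spreading model was recently revisited in [9].

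For length-bounded cuts, Baier et al. [5] gave polynomial approximation ratios and matching LP gaps. Our gap example adapts their chains of shortcuts and detours. Under the Unique Games Conjecture, cost and distance cannot both be approximated within constants [15]. Separating many pairs in a directed graph is hard to approximate within $2^{\Omega(\log^{1-\varepsilon}n)}$ unless NP ⊆ ZPP [8]. Our recursion therefore avoids general multicut subproblems, and only blocks paths along which a single potential increases.

We use the Sherali–Adams hierarchy [16], ball growing as in [4], and shifting as in [12]. Directed distances that differ from a symmetric metric by a potential were used for directed cut problems in [2]. Our trade-off between level and ratio resembles the one for directed Steiner tree [10], although the rounding is different. The reduction in Section 4 uses the series-parallel encoding of formulas familiar from label cut [17].

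## 2 Formal description of the model

Let $G=(V,E)$ be a directed graph with $n\ge2$ nodes. At time 0 the source $s$ is *infected* and all other nodes are *vulnerable*. In each step $\tau=1,2,\dots$, we first vaccinate some vulnerable nodes. Then every vulnerable out-neighbor of an infected node becomes infected. Infected and vaccinated nodes never change state.

**Definition 1.** *A strategy has budget $B$ if it directly vaccinates at most $B$ nodes in each step. It saves a node if that node is never infected.*

This describes the *non-spreading model*. In the *model with delay $r$*, a node vaccinated in step $\tau$ also vaccinates its vulnerable out-neighbors in step $\tau+r$, before the infection moves in that step. The spreading model of [3] is the case $r=1$. In every model, if $(s,v_1,\dots,v_k)$ is a path and no $v_i$ is vaccinated by step $i$, then $v_k$ becomes infected.

**Objective.** MinBudget$(G,s,T)$

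*Instance:* A directed graph $G$, a source $s$, and targets $T\subseteq V\setminus\{s\}$.

*Objective:* Save all of $T$ with the smallest budget.

We assume that some target is reachable from $s$, so the optimum is at least 1. Paths are directed and simple. We write $t^+=\max(t,0)$ and $t^-=(-t)^+$. Logarithms are binary, and $\log(4n)$ is rounded up to an integer.

## 3 Non-Spreading Vaccination Model

We first describe the relaxation, then round it, and then turn the resulting cuts into a schedule. Full proofs are in Appendix B.

### 3.1 General Properties

The LP of [3] has variables $x_v^\tau\ge0$. It minimizes $B$ subject to $\sum_v x_v^\tau\le B$ for every $\tau$, and $\sum_{i}\sum_{\tau\le i}x_{v_i}^\tau\ge1$ for every path $(s,v_1,\dots,v_k)$ with $v_k\in T$.

**Theorem 1.** *There are directed instances on which this LP has value at most 4, while the optimal budget is $\Omega(n^{1/6})$.*

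We instead give each node a label from a finite set. A *system of level $k$* consists of a probability distribution on the labelings of $S$ for every $S\subseteq V$ with $|S|\le k$. These distributions must agree on common nodes. The expectation of a function of at most $k$ labels is then well defined. Any inequality among such functions that holds pointwise, and involves at most $k$ nodes in total, also holds in expectation. With polynomially many labels, such systems are the solutions of an LP of size $n^{O(k)}$.

Fix an integer $h\geq 1$, and put
$$K=\lceil n^{1/h}\rceil,\qquad \beta=320\cdot4^hK^2\log(4n),\qquad \gamma=2K\beta,\qquad \alpha=2^{20h+11}.$$

**Definition 2.** *A local solution is a system of level $2h+3$ in which the label of $v$ determines a number $\varphi(v)$ and a bit $\xi(v)$. For every arc $(u,v)$ it must satisfy, with probability one,*
$$\xi(v)=0\ \Longrightarrow\ \varphi(v)\le\varphi(u)+1. \tag{1}$$

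Here $\varphi(v)$ represents the arrival time at $v$, and $\xi(v)=1$ means that $v$ is removed. Put $x_v=\Pr[\xi(v)=1]$. Put $y_v=\max(x_v,1/n)$ if $x_v>0$, and $y_v=0$ otherwise.

Our recursion measures time relative to a few chosen nodes.

**Definition 3.** *A clock is a family $f(v)=\Gamma(\varphi(v))$, $v\in V$, where $\Gamma$ is a nondecreasing 1-Lipschitz function determined by the labels of at most $2h$ fixed nodes, called anchors.*

- *Its potential is $Z_f(v)=\mathbb E f(v)$.*
- *Its distance is $d_f(u,v)=\mathbb E|f(u)-f(v)|$.*
- *It has range $\sigma$ if $\sup\Gamma-\inf\Gamma\le\sigma$ for every labeling of the anchors.*
- *It has slope $m$ on $U\subseteq V$ if $\mathbb E[(f(v)-f(u))^+(1-\xi(v))]\le m$ for every arc $(u,v)$ of $G[U]$.*

Range and slope are upper bounds. By (1), every clock has slope 1. The level allows three nodes besides the anchors, so $d_f$ satisfies the triangle inequality.

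**Lemma 1.** *If $f$ has range $\sigma$ and slope $m$ on $U$, then every arc $(u,v)$ of $G[U]$ satisfies*
$$Z_f(v)-Z_f(u)\le m+\sigma y_v,\qquad d_f(u,v)\le2(m+\sigma y_v)+Z_f(u)-Z_f(v).$$

The second inequality is how we handle direction. Condition (1) does not limit how far time can fall along an arc. Among nodes of nearly equal potential, however, the expected fall is about the same as the expected rise. There we can grow balls in the symmetric distance $d_f$.

### 3.2 Rounding a Local Solution

The *climb* of $f$ along a path $(v_0,\dots,v_k)$ is $Z_f(v_k)-Z_f(v_0)$. The path *survives* a set $X$ if $v_1,\dots,v_k\notin X$.

**Definition 4.** *A set $X$ holds $(U,f,w,\ell)$ if $f$ climbs at most $w$ along every path of $G[U]$ that has at most $\ell$ arcs and survives $X$.*

Fix node costs $c_v\ge0$. For $\delta>0$, define
$$\mu_\delta(U)=\sum_{v\in U}c_v\min(1,y_v/\delta),\qquad H_\delta(U)=\{v\in U:y_v\ge\delta/2\}.$$
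Then $c(H_\delta(U))\le2\mu_\delta(U)$. For a clock of range $\sigma$, our aim is to hold $(U,f,w,\ell)$ at cost comparable to $\mu_{w/\sigma}(U)$.

Given such a clock and a *center* $o$, put $J=\sigma/K$ and $t(v)=f(v)-f(o)$. The four *pieces* of $f$ at $o$ are
$$f_1=\min(t^+,J),\quad f_2=-\min(t^-,J),\quad f_3=(t^+-J)^+,\quad f_4=-(t^--J)^+.$$
Each is a nondecreasing 1-Lipschitz function of $t$. If $f$ has fewer than $2h$ anchors, each piece is therefore a clock with the additional anchor $o$. Moreover,
$$f_1+f_2+f_3+f_4=t,\qquad f_1-f_2+f_3-f_4=|t|. \tag{2}$$

The next lemma reduces the problem for $f$ to problems for its pieces on small balls.

**Lemma 2.** *Let $f$ have fewer than $2h$ anchors, range $\sigma$, and slope $m\le w/2$ on $U$. Let $\delta=w/\sigma$. We can efficiently find clusters $Q\subseteq U$, each with a center $o_Q$, such that:*

1. *$\sum_Q\mu_\delta(Q)\le12\mu_\delta(U)$ and $\sum_Q|Q|\le12|U|$.*
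2. *$d_f(o_Q,v)\le10w\log(4n)$ for all $v\in Q$.*
3. *If $X\supseteq H_\delta(U)$ holds $(Q,f_i,w/4,\ell)$ for every $Q$ and every piece $f_i$ at $o_Q$, then $X$ holds $(U,f,w,\ell)$.*

The pieces $f_1,f_2$ have range $\sigma/K$, so we treat them on a time scale that is $K$ times shorter. The pieces $f_3,f_4$ are rarely nonzero near the center, so they have small slope. A clock of small slope needs to be held only on thin bands.

**Lemma 3.** *Let $0<w'\le w/16$, and let $g$ be a clock with range $\sigma$ and slope $m'\le w'/2$ on $Q$. We can efficiently find $Q'\subseteq Q$ with $\mu_{w'/\sigma}(Q')\le32\mu_{w/\sigma}(Q)$ such that every $X\supseteq H_{w'/\sigma}(Q')$ that holds $(Q',g,w',\ell)$ also holds $(Q,g,w/4,\ell)$.*

Each recursive call thus divides either $\ell$ or $w/\sigma$ by at least $K$, and loses only a constant factor in cost. Each of these can happen at most $h$ times before the problem becomes trivial.

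**Lemma 4.** *Let $0\le a,b\le h$ be integers, let $\ell=K^a$, and let $w>0$. Let $f$ have at most $2h-a-b$ anchors, range $\sigma$, and slope $m$ on $U$. Put $\delta=w/\sigma$, and suppose that*
$$\text{(A) } m\ell\le\frac{w}{2\cdot4^a},\qquad \text{(B) } \ell\le\frac\sigma\beta,\qquad \text{(C) } \delta\le\frac{K^b}{n}.$$
*Then we can find a set $X$ that holds $(U,f,w,\ell)$ and satisfies*
$$H_\delta(U)\subseteq X\subseteq\{v\in U:x_v>0\},\qquad c(X)\le2^{10(a+b+1)}\mu_\delta(U).$$

**Theorem 2.** *Consider a local solution with polynomially many labels and $0\le\varphi\le\sigma$. Let $Z=\mathbb E\varphi$ and $0\le\lambda<\lambda'\le\sigma$. In time polynomial in $n^h$ and the input size, we can find $X\subseteq\{v:Z(v)>\lambda,\ x_v>0\}$ with*
$$c(X)\le\frac{\alpha\sigma}{\lambda'-\lambda}\sum_vc_vy_v$$
*such that every path in $G-X$ from $\{Z\le\lambda\}$ to $\{Z>\lambda'\}$ has more than $(\lambda'-\lambda)/\gamma$ arcs.*

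### 3.3 Approximation for MinBudget

**Theorem 3.** *In the non-spreading model on directed graphs, for every integer $h\ge1$, MinBudget has a deterministic $2^{O(h)}n^{3/h}\log^4n$ approximation that runs in time $n^{O(h)}$.*

(Proof Sketch) Label each node by its infection time and its vaccination time. Apply Theorem 2 once for each time scale $2^j$. We choose the thresholds so that the barrier for scale $2^j$ lies beyond the barrier for scale $2^{j-1}$. The earlier barrier then supplies the time needed to vaccinate the later one.

Taking $h=\lceil4/\varepsilon\rceil$ or $h=\lceil\sqrt{\log n}\rceil$ gives the following.

**Corollary 1.** *In the non-spreading model on directed graphs, MinBudget has a polynomial-time $O(n^\varepsilon)$ approximation for every fixed $\varepsilon>0$. It has a $2^{O(\sqrt{\log n})}$ approximation in time $n^{O(\sqrt{\log n})}$.*

### 3.4 Approximation for Length-Bounded Cuts

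**Theorem 4.** *Fix $0<\varepsilon<1$. Let $G$ be a directed graph with nonnegative rational arc costs and lengths, and let $N=|V|+|E|$. Given $C$ and $L>0$, suppose that deleting some arcs of total cost at most $C$ makes the $s$–$t$ distance at least $L$. Then in polynomial time we can find arcs of total cost at most $2^{O(1/\varepsilon)}C$ whose deletion makes this distance $\Omega(L/N^\varepsilon)$.*

## 4 Slowly Spreading Vaccination Model

A spreading vaccine lets one dose block many routes. If it is as fast as the infection, it also protects everything further along those shortest routes, which gives the covering structure used in [3]. A slower vaccine can still block many routes, but an infection on a parallel route overtakes it.

**Theorem 5.** *Fix an integer $r\ge2$ and $0<\varepsilon<1$. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$, MinBudget with delay $r$ has no quasi-polynomial time $2^{\log^{1-\varepsilon}n}$ approximation, even on directed acyclic graphs.*

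(Proof Sketch) We reduce from MinRep. Each of its vertices becomes a hub, and a dose given to a hub in step 1 reaches a set of gates exactly when the infection does. Replicating the rest of the graph makes all other vaccinations useless. Details are in Appendix C.

## A Open Problems

Our subpolynomial ratio needs quasi-polynomial time, because a clock remembers all the centers above it in the recursion. We do not know whether directed MinBudget in the non-spreading model has an $n^{o(1)}$ approximation in polynomial time. We also do not obtain a polylogarithmic ratio, even in quasi-polynomial time. Finally, Theorem 5 uses hubs that the infection cannot reach, so it does not cover slow vaccines on undirected graphs.

## B Proofs from Section 3

### Proof of Theorem 1

Let $D$ be even and $M=D^2$. A *wide* layer has $D^3$ nodes and a *narrow* layer has $M$ nodes. Consecutive layers are joined by all forward arcs.

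The source is followed by $M$ wide layers, the last of which is $W_0$. For $i=1,\dots,M$, join $W_{i-1}$ to a new wide layer $W_i$ in two ways: through one narrow layer, and through a detour of $D-1$ wide layers. Let $T=W_M$. Then $n=\Theta(D^6)$.

For the fractional solution, give each narrow node total value $2/M$, spread evenly over the first $M$ steps. Give each target total value 1, spread evenly over the first $D^3/2$ steps. Each part uses 2 units per step. Narrow nodes occur only after position $M$, so a path with at least $M/2$ of them is covered. Every other path to $T$ has more than $MD/2=D^3/2$ arcs, and is covered by its last node.

Now take a strategy with budget $B<D/4$. In the first $4M$ steps it vaccinates fewer than $D^3$ nodes. These fill no wide layer and fewer than $D$ narrow layers. So some path from $s$ to $T$ avoids all of them and has at most $M+2M+D\cdot D=4M$ arcs. Its last node becomes infected. ∎

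### Proof of Lemma 1

Let $\Delta=f(v)-f(u)$. Splitting on the value of $\xi(v)$ gives $\mathbb E\Delta^+\le m+\sigma x_v\le m+\sigma y_v$. Now take expectations in $\Delta\le\Delta^+$ and in $|\Delta|=2\Delta^+-\Delta$. ∎

### Proof of Lemma 2

Write $Z=Z_f$, $d=d_f$ and $\mu=\mu_\delta$.

**Construction.** For each integer $i$, define the *window* $\{v\in U:iw\le Z(v)<(i+3)w\}$. Every node of $U$ lies in three windows. We process each nonempty window $W$ separately.

Give $v\in W$ the weight $\nu(v)=\mu(\{v\})/\mu(W)+1/|W|$, omitting the first term if $\mu(W)=0$. Start with $R=W$. While $R$ is nonempty, pick $o\in R$ and let
$$B_j=\{v\in R:d(o,v)\le10wj\}.$$
Take the least $j\ge0$ with $\nu(B_{j+1})\le2\nu(B_j)$. Output the cluster $Q=B_{j+1}$ with center $o$, and remove its *core* $B_j$ from $R$.

**Properties 1 and 2.** The cores are disjoint and $\nu(W)\le2$, so the clusters of $W$ have total $\nu$-weight at most 4. Their total $\mu$-weight is therefore at most $4\mu(W)$, and their total size is at most $4|W|$. Summing over windows gives property 1. Since $\nu(B_0)\ge1/n$, the chosen index satisfies $2^j\le2n$. This gives property 2.

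**Property 3.** Suppose that some path of $G[U]$ with at most $\ell$ arcs survives $X$ and climbs more than $w$. Subpaths of a surviving path also survive. Let $P=(v_0,\dots,v_k)$ be a minimal subpath that climbs more than $w$.

The head $v$ of each arc of $P$ lies outside $H_\delta(U)$, so $m+\sigma y_v\le w$. By Lemma 1, each arc climbs at most $w$. By minimality, each inner node has potential in $(Z(v_0),Z(v_0)+w]$. Hence all potentials on $P$ lie in $[Z(v_0),Z(v_0)+2w]$, and $P$ lies in one window $W$. Lemma 1 then gives
$$d(u,v)\le2w+3w=5w\quad\text{for each arc }(u,v)\text{ of }P. \tag{3}$$

Let $Q=B_{j+1}$ be the first cluster of $W$ whose core meets $P$, and let $o$ be its center. All of $P$ was in $R$ when $Q$ was formed. If $P\subseteq Q$, then each piece climbs at most $w/4$ along $P$. By (2), $f$ climbs at most $w$, a contradiction.

So $P$ has a node with $d(o,\cdot)\le10wj$ and a node with $d(o,\cdot)>10w(j+1)$. Move along $P$, forwards or backwards, from the first of these toward the second, and stop just before first leaving $Q$. By (3), we obtain a subpath $P'\subseteq Q$ whose ends differ in $d(o,\cdot)$ by more than $5w$.

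Let $z_i$ be the climb of $f_i$ along $P'$, taken in the direction of $P$. By hypothesis $z_i\le w/4$. Since $P'$ lies in a window, (2) gives $\sum_iz_i\ge-3w$. By the second identity in (2), the ends of $P'$ differ in $d(o,\cdot)$ by
$$|z_1-z_2+z_3-z_4|\le\sum_i|z_i|=2\sum_iz_i^+-\sum_iz_i\le2w+3w=5w.$$
This is again a contradiction. ∎

### Proof of Lemma 3

Write $Z=Z_g$ and $p=w/8$. For $\theta\in[0,p)$, let $Q'$ consist of the nodes $v\in Q$ such that
$$\lambda<Z(v)\le\lambda+3w'+\sigma y_v\quad\text{for some }\lambda\in\theta+p\mathbb Z.$$
For uniformly random $\theta$, the expected contribution of $v$ to $\mu_{w'/\sigma}(Q')$ is at most
$$c_v\min\Big(1,\frac{3w'+\sigma y_v}{p}\Big)\min\Big(1,\frac{\sigma y_v}{w'}\Big)\le c_v\min\Big(1,\frac{4\sigma y_v}{p}\Big)\le32\,c_v\min\Big(1,\frac{\sigma y_v}{w}\Big).$$
Only $O(|Q|)$ different sets $Q'$ arise as $\theta$ varies. We choose the one that minimizes $\mu_{w'/\sigma}(Q')$.

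Let $X$ be as in the statement. Suppose that a path $(v_0,\dots,v_k)$ of $G[Q]$, with $k\le\ell$, survives $X$ and climbs more than $w/4=2p$. Let $\lambda$ be the least element of $\theta+p\mathbb Z$ that is at least $Z(v_0)$. Then $Z(v_k)>\lambda+p\ge\lambda+2w'$.

Let $v_i$ be the last node with potential at most $\lambda$. Let $v_j$ be the first later node with potential above $\lambda+2w'$. For $i<e\le j$, Lemma 1 gives
$$\lambda<Z(v_e)\le Z(v_{e-1})+m'+\sigma y_{v_e}\le\lambda+3w'+\sigma y_{v_e},$$
so $v_e\in Q'$.

Since $v_{i+1}\in Q'\setminus X$, we have $\sigma y_{v_{i+1}}<w'/2$, and thus $Z(v_{i+1})\le\lambda+w'$. The surviving path $(v_{i+1},\dots,v_j)$ of $G[Q']$ therefore climbs more than $w'$, a contradiction. ∎

### Proof of Lemma 4

We use induction on $a+b$. Let $H=H_\delta(U)$, so that $c(H)\le2\mu_\delta(U)$. By (A), $m\le w/2$.

**Base cases.** If $a=0$, then $\ell=1$. An arc with its head outside $H$ climbs at most $m+w/2\le w$, so $X=H$ works.

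If $b=0$, then $\delta\le1/n$, so $H$ contains every $v\in U$ with $y_v>0$. A surviving path with at most $\ell$ arcs climbs at most $m\ell\le w$, and again $X=H$ works.

**Inductive step.** Let $a,b\ge1$. Apply Lemma 2, and consider a cluster $Q$ with center $o$. Its pieces have at most $2h-(a+b-1)$ anchors, as the recursive calls require.

*The pieces $f_1,f_2$.* These have range $\sigma/K$. They have slope $m$ on $Q$, because $(f_i(v)-f_i(u))^+\le(f(v)-f(u))^+$. Apply the induction hypothesis to
$$(Q,\ f_i,\ w/(4K),\ \ell/K)$$
with counters $(a-1,b)$. Conditions (A) and (B) are the old conditions divided by $K$. The new value of $\delta$ is $\delta/4$, so (C) holds. Also $\mu_{\delta/4}(Q)\le4\mu_\delta(Q)$.

A path with at most $\ell$ arcs splits into at most $K$ paths with at most $\ell/K$ arcs each. So the returned set holds $(Q,f_i,w/4,\ell)$.

*The pieces $f_3,f_4$.* These have range $\sigma$. Consider an arc $(u,v)$ of $G[Q]$ and an outcome with $\xi(v)=0$. Each piece increases by at most 1 along the arc. The piece $f_3$ can increase only if $t(v)>J$, and $f_4$ only if $t(u)<-J$. By Markov's inequality and property 2 of Lemma 2, both pieces have slope
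$$m'=\frac{10w\log(4n)}{J}=\frac{10wK\log(4n)}{\sigma}$$
on $Q$. Put $w'=w/(16K)$. By (B) and the choice of $\beta$,
$$m'\ell\le\frac{10wK\log(4n)}{\beta}=\frac{w'}{2\cdot4^h}\le\frac{w'}{2\cdot4^a}. \tag{4}$$
In particular $m'\le w'/2$, so Lemma 3 gives a set $Q'$ for each of the two pieces.

Apply the induction hypothesis to $(Q',f_i,w',\ell)$ with counters $(a,b-1)$. Condition (A) is (4), condition (B) is unchanged, and (C) holds because $w'/\sigma\le\delta/K$. The returned set contains $H_{w'/\sigma}(Q')$. By Lemma 3 it holds $(Q,f_i,w/4,\ell)$.

*Combining the sets.* Let $X$ be the union of $H$ and all returned sets. By Lemma 2, $X$ holds $(U,f,w,\ell)$. Its cost is at most
$$2\mu_\delta(U)+2^{10(a+b)}(2\cdot4+2\cdot32)\sum_Q\mu_\delta(Q)\le\big(2+864\cdot2^{10(a+b)}\big)\mu_\delta(U)\le2^{10(a+b+1)}\mu_\delta(U).\qquad∎$$

### Proof of Theorem 2

Put $w=(\lambda'-\lambda)/2$, so that $(\lambda'-\lambda)/\gamma=w/(K\beta)$. If this number is below 1, take $X=\emptyset$.

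Otherwise let $\ell=K^a$ be the least power of $K$ that is at least $\min(n,w/(K\beta))$. Then $0\le a\le h$ and $\ell\le w/\beta$. The clock $f=\varphi$ has no anchors, range $\sigma$ and slope 1. Since $w\le\sigma$ and $K^h\ge n$, conditions (A)–(C) hold with $b=h$.

Apply Lemma 4 on $U=\{v:Z(v)>\lambda\}$. The resulting set satisfies
$$c(X)\le2^{20h+10}\,\frac{\sigma}{w}\sum_vc_vy_v,$$
which is the claimed bound.

Take a path in $G-X$ from $\{Z\le\lambda\}$ to $\{Z>\lambda'\}$. Let $v$ be the successor of its last node outside $U$. Since $v\notin H_{w/\sigma}(U)$ and $w\ge2$, Lemma 1 applied on $V$ gives $Z(v)\le\lambda+1+w/2\le\lambda+w$.

The rest of the path lies in $U$ and climbs more than $w$, so it has more than $\ell$ arcs. It also has fewer than $n$ arcs. Hence it has more than $w/(K\beta)$ arcs.

For the running time, the recursion has depth at most $2h$. By property 1 of Lemma 2, the total size of the node sets grows by a factor of at most 48 per level. There are thus $2^{O(h)}n$ calls on nonempty sets. Each call only needs expectations over at most $2h+3$ labels. ∎

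### Proof of Theorem 3

**The relaxation.** Label $v$ by an infection time $\iota(v)\in\{0,\dots,n-1,\infty\}$ and a vaccination time $\tau(v)\in\{1,\dots,n,\infty\}$. For an integer $B\ge1$, we seek a system of level $2h+3$ in which, with probability one:

- $\iota(s)=0$, and $\iota(t)=\infty$ for every $t\in T$;
- for every arc $(u,v)$, either $\tau(v)\le\iota(u)+1$ or $\iota(v)\le\iota(u)+1$.

We also require $\sum_v\Pr[\tau(v)=i]\le B$ for $i=1,\dots,n$.

This is an LP of size $n^{O(h)}$. A strategy of budget $B$ that saves $T$ gives a solution supported on a single labeling. Take the least integer $B\ge1$ for which the LP is feasible. Then $B$ is at most the optimal budget.

**The barriers.** Let $q$ be the least positive integer with $2^q\ge n(q+1)\gamma$. Then $q=O(h+\log n)$. For $0\le j\le q$, put
$$\theta_j=\frac{j}{q+1},\qquad \ell_j=\frac{2^j}{(q+1)\gamma}.$$

For $1\le j\le q$, let $\varphi_j(v)=\min(\iota(v),2^j)$, and let $\xi_j(v)=1$ exactly when $\tau(v)\le2^j$. We check (1) for an arc $(u,v)$ with $\xi_j(v)=0$. If $\iota(u)\ge2^j$, then $\varphi_j(v)\le\varphi_j(u)$. Otherwise $\tau(v)>\iota(u)+1$, and so $\varphi_j(v)\le\iota(u)+1=\varphi_j(u)+1$. Thus $(\varphi_j,\xi_j)$ is a local solution. It satisfies $\sum_vy_v\le B2^j+1\le2B2^j$.

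Put $z_j(v)=\mathbb E\varphi_j(v)/2^j$. This quantity is nonincreasing in $j$. It equals 0 at $s$ and 1 on $T$.

Apply Theorem 2 with unit costs, $\sigma=2^j$, $\lambda=2^j\theta_{j-1}$ and $\lambda'=2^j\theta_j$. We obtain a set $X_j\subseteq\{z_j>\theta_{j-1}\}$ with $|X_j|\le2\alpha(q+1)B2^j$, such that
$$\text{every path in }G-X_j\text{ from }s\text{ to }\{z_j>\theta_j\}\text{ has more than }\ell_j\text{ arcs.} \tag{5}$$

**The schedule.** Spread the vaccinations of $X_j$ evenly over the steps $1,\dots,\lfloor\ell_{j-1}\rfloor+1$. Skip any node that is no longer vulnerable. The budget used is at most
$$\sum_{j=1}^q\Big\lceil\frac{|X_j|}{\ell_{j-1}}\Big\rceil=O(\alpha\gamma q^3)\,B=2^{O(h)}n^{3/h}\log^4n\cdot B.$$

**Correctness.** Let $X=\bigcup_jX_j$, and note that $s\notin X\cup T$. Suppose that some node of $X\cup T$ becomes infected. Let $v$ be an earliest one, infected in step $k\ge1$. The infection reaches $v$ along a path $P$ of $k$ arcs whose other nodes lie outside $X$.

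If $v\notin X$, then $v\in T$ and $P$ avoids $X_q$. Since $z_q(v)=1>\theta_q$, statement (5) gives $k>\ell_q\ge n$, which is impossible.

Otherwise let $j$ be least with $v\in X_j$. We claim that $k>\ell_{j-1}$. For $j=1$ this holds because $\ell_0<1$. For $j>1$, the path $P$ avoids $X_{j-1}$, and $z_{j-1}(v)\ge z_j(v)>\theta_{j-1}$, so (5) applies.

Hence $k\ge\lfloor\ell_{j-1}\rfloor+1$, and $v$ is vaccinated before the infection moves in step $k$. This contradiction shows that $T$ is saved. ∎

### Proof of Theorem 4

Replace each arc $e$ by a path of
$$2+\big\lceil N^2\min(\mathrm{len}(e),L)/L\big\rceil$$
unit arcs. One inner node of this path represents $e$ and carries its cost. Call this node *removable* if its cost is at most $C$. No other node is removable. The new graph has $n=O(N^3)$ nodes. By assumption, it has a set $F$ of removable nodes, of cost at most $C$, whose deletion makes the $s$–$t$ distance at least $N^2$.

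We solve the LP for a local solution with these constraints:

- $\varphi\in\{0,\dots,N^2\}$, with $\varphi(s)=0$ and $\varphi(t)=N^2$;
- $\xi=0$ on all nodes that are not removable;
- $\sum_vc_vx_v\le C$.

This LP is feasible. Let $\xi$ be the indicator of $F$. Let $\varphi$ be the distance from $s$ after deleting $F$, truncated at $N^2$, with $\varphi=N^2$ on $F$.

Every node with $x_v>0$ costs at most $C$, so $\sum_vc_vy_v\le2C$. Apply Theorem 2 with $\sigma=N^2$, $\lambda=0$ and $\lambda'=N^2/2$. We get a set of removable nodes of cost at most $4\alpha C$. After its deletion, every $s$–$t$ path has more than $N^2/(2\gamma)$ unit arcs.

An original path of length $L'$ has at most $3N+N^2L'/L$ unit arcs. So every remaining path satisfies
$$L'\ge L\Big(\frac1{2\gamma}-\frac3N\Big).$$
Take $h=\lceil10/\varepsilon\rceil$. Then $\alpha=2^{O(1/\varepsilon)}$ and $\gamma=O(N^\varepsilon)$. For large $N$ we have $N\ge12\gamma$, and therefore $L'\ge L/(4\gamma)$. Instances of bounded size are solved by enumeration. ∎

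## C Proofs from Section 4

### Proof of Theorem 5

In MinRep we are given a bipartite graph on $N$ vertices, with each side partitioned into groups. A *demand* is a pair of groups joined by at least one edge. We seek a smallest vertex set that contains, for every demand, both ends of one of its edges.

For every fixed $0<\eta<1$, there is a quasi-polynomial time reduction from SAT to MinRep with gap $2^{\log^{1-\eta}N}$ [14]. We give a polynomial reduction from MinRep to MinBudget that preserves approximation ratios. The theorem then follows by taking $\eta=\varepsilon/2$.

**Construction.** By repeating edges, assume that each demand has a list of exactly $p$ edges. Create the source $s$ and one *hub* for each MinRep vertex. Hubs have no incoming arcs.

A *track* for a demand is built from a path with positions $0,1,\dots,rp+2$. Position 0 is $s$, and the last node is a target. For $j=1,\dots,p$, replace the node at position $rj+1$ by two parallel *gates*, one for each end of the $j$th edge. Join the hub of that end to its gate by a new *feeder* path of $j$ arcs.

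A *block* consists of one track per demand, together with their feeders, and excludes $s$ and the hubs. Take $N(rp+2)+1$ disjoint blocks. The resulting graph is acyclic and has polynomial size.

**From a MinRep solution to a strategy.** Let $Y$ be feasible, and vaccinate its hubs in step 1. The infection cannot reach hubs or inner feeder nodes. A gate at position $rj+1$ whose hub is in $Y$ is therefore vaccinated by step $1+rj$, before it can be infected. Every track has a position at which both gates are of this kind. So budget $|Y|$ saves all targets.

**From a strategy to a MinRep solution.** Take a strategy of budget $B$ that saves all targets. If $B>N$, output all $N$ vertices. Otherwise, some block receives no direct vaccination during the first $rp+2$ steps. Let $Y$ be the set of vertices whose hubs are vaccinated in step 1. Then $|Y|\le B$.

During these steps, any vaccine in this block comes from a hub. Suppose it enters a track at position $rj+1$ and continues to position $i\ge rj+1$. It arrives there no earlier than step
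$$1+rj+r(i-rj-1)\ge i.$$
Since $r\ge2$, it can arrive by step $i$ only if $i=rj+1$ and the hub was vaccinated in step 1. So in this block, a track node at position $i$ is vaccinated by step $i$ only if it is a gate whose hub is in $Y$.

Suppose that $Y$ fails some demand. On the track of that demand in this block, choose at each gate position a gate whose hub is not in $Y$. On the resulting path, no node at position $i$ is vaccinated by step $i$. Its target therefore becomes infected, a contradiction. Hence $Y$ is a feasible MinRep solution of size at most $B$. ∎
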